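\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amssymb}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newtheorem{theo}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newdefinition{df}{Definition}
\newdefinition{rmk}{Remark}
\newproof{pf}{Proof}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{The minimax risk for estimating the number of classes under
$k$-monotonicity. Application to the jackknife and least-squares estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the minimax risk for estimating the number $N$ of classes in a
population whose abundance distribution is $k$-monotone. The result is an
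explicit formula, valid up to universal constants for all $N$ and $k$. It shows
that uniformly consistent estimation is possible if and only if $k=o(\log^2N)$,
and it gives the exact exponent of the risk below that limit. The usual
estimator, which is the jackknife of order $k$, is asymptotically minimax until
$k$ reaches $\log N/(\log2+\pi/2)$. Its efficiency then falls from one to zero
along a Gaussian curve. The constrained least-squares estimator stays within a
logarithmic factor of the minimax risk wherever consistency is possible. The
proofs rest on a diagonalization of the spline mixture by continuous dual Hahn
polynomials.
\end{abstract}

\maketitle

\section{Introduction}

Counting the classes of a population from a sample that misses some of them is
a long-standing statistical problem, reviewed by Bunge and
Fitzpatrick~\cite{BF}. Without an assumption on the rare classes, the data only
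bound their number from below, see Mao and Lindsay~\cite{ML}. A shape constraint
on the distribution of the abundances is one way to identify the number $N$ of
classes without choosing a parametric family.

Durot et al.~\cite{DHKR} introduced this approach with the constraint of
convexity. Chee and Wang~\cite{CW} and Giguelay and Huet~\cite{GH} used
$k$-monotonicity, which allows for rarer classes as $k$ increases. In~\cite{GH}
two estimators of $N$ are proposed. The first, $\widehat N^k$, is linear and
unbiased, and coincides with the limiting form of the jackknife of order $k$ of
Burnham and Overton~\cite{BO}. The second, $\widetilde N^k$, is built on the
constrained least-squares estimator of Giguelay~\cite{G}. The degree $k$ is
selected by tests, which Balabdaoui and Di Noia~\cite{BD} later refined.
Balabdaoui and Kulagina~\cite{BK} avoided this selection by assuming complete
monotonicity and letting $k$ grow logarithmically with the sample size.

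The main obstacle to this approach appears in the examples of~\cite{GH}. For
their microbiome data, no degree up to $13$ is rejected. The estimate of $N$
more than doubles between $k=6$ and $k=13$, so that large degrees matter, but
its standard error rises from $508$ to $18411$. One would like to know whether
this loss is due to the estimator or to the model, and how large a degree can be
used at all. To our knowledge, no lower bound describing the effect of $k$ is
available, nor any guarantee beyond logarithmic degrees.

Minimax results exist for other models. Wu and Yang~\cite{WY} treated
populations with a known minimal class probability, and Orlitsky et
al.~\cite{OSW} the prediction of new classes in a larger sample. Both obtained
the risk up to constants in the exponent. Polyanskiy and Wu~\cite{PW} found the
exact exponent for the second problem, and Eriksson~\cite{E} reduced the
remaining logarithmic gap. By the work of Donoho and Liu~\cite{DL}, extended
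in~\cite{PW}, such risks are governed by a modulus of continuity. The difficulty
in each model is to evaluate it.

We solve this problem for the $k$-monotone model, which is recalled in
Section~\ref{model.st}. In Section~\ref{minimax.st} we give the minimax risk up
to universal constants, for all population sizes and all degrees. The usable
degrees are exactly $k=o(\log^2N)$. The key observation is that the spline
mixture representing a $k$-monotone distribution has an explicit singular value
decomposition. For $k=1$ this corresponds to the spectral analysis of the
Hilbert $L$-matrix by \v{S}tampach~\cite{S}.

Next, in Section~\ref{compar.st}, we compare the two estimators of~\cite{GH}
with this benchmark. We compute the exact asymptotic efficiency of
$\widehat N^k$, which has a phase transition at $k=\log N/(\log2+\pi/2)$. Below
this value the exponential growth of its variance cannot be avoided. Above it,
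$\widetilde N^k$ does better by a power of $N$ or more, and is nearly minimax.

Section~\ref{conclusion.st} concludes, and Section~\ref{proofs.st} contains the
proofs.

\section{The statistical model}\label{model.st}

\subsection{Observed and unobserved classes}

The abundances $A_1,\dots,A_N$ of the classes are independent, with common
distribution $p$ on $\N=\{0,1,\dots\}$. Both $N$ and $p$ are unknown. Let $S_j$
be the number of classes with abundance $j$. We observe $(S_j)_{j\geq1}$, hence
$D=\sum_{j\geq1}S_j$, and we wish to estimate $N=D+S_0$.

\subsection{The shape constraint}

A summable sequence $p$ is $k$-monotone if
$\nabla^kp_j=\sum_{s=0}^k(-1)^s\binom ksp_{j+s}\geq0$ for all $j$. By
Lef\`evre and Loisel~\cite{LL}, see also \cite[Property 2]{G}, this holds if and
only if
\begin{equation}\label{mix.eq}
p=\sum_{\ell\geq0}\mu_\ell Q^k_\ell,\qquad
Q^k_\ell(j)=\frac{\binom{k-1+\ell-j}{k-1}}{\binom{k+\ell}{k}}\,I(j\leq\ell),
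\end{equation}
with summable weights $\mu_\ell\geq0$. Each $Q^k_\ell$ is a probability, and
$\mu_\ell=\binom{k+\ell}{k}\nabla^kp_\ell$. The component $Q_0^k$ describes
classes that can never be seen. The model of~\cite{GH} excludes it.

\begin{df}
The set $\cA_k$ of $k$-monotone abundance distributions consists of the
probabilities~\eqref{mix.eq} with $\mu_0=0$.
\end{df}

\subsection{The risk}

For an integer $n\geq2$, the maximal relative risk of an estimator $\widehat N$
over populations with at least $n$ classes, and the minimax risk, are
\[
\cR(\widehat N;n,k)=\sup_{N\geq n}\ \sup_{p\in\cA_k}
\E\Big(\frac{\widehat N}{N}-1\Big)^2,\qquad
R(n,k)=\inf_{\widehat N}\cR(\widehat N;n,k).
\]
The infimum runs over all functions of $(S_j)_{j\geq1}$, which may depend on $n$
and $k$. The estimator $0$ shows that $R(n,k)\leq1$.

Throughout, $c$ and $C$ are positive universal constants that may change from
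line to line, and $x\asymp x'$ means $cx'\leq x\leq Cx'$.

\section{The minimax risk}\label{minimax.st}

\subsection{Main result}

For $t>0$ let
\[
\alpha(t)=2t\arctan(1/t)+\log(1+t^2),\qquad
\beta(t)=2t\arctan t-\log(1+t^2).
\]
The function $\alpha$ increases from $0$ to $\infty$. We put
\[
\lambda=\alpha(1)=\log2+\pi/2=2.2639\ldots
\]

\begin{theo}\label{minimax.th}
{\bf Order of the minimax risk.}
Let $n\geq2$ and $k\geq1$, and let $t$ solve $k\alpha(t)=\log(nk)$. Then
$R(n,k)\asymp\Psi(n,k)$, where
\[
\Psi(n,k)=
\begin{cases}
\dfrac{4^k}{k^{3/2}\,n}&\text{if }t\geq1,\\[3mm]
\dfrac{e^{-k\beta(t)}}{(1+kt^2)(1-t+k^{-1/2})}&\text{if }t<1.
\end{cases}
\]
\end{theo}

\begin{cor}\label{regimes.cor}
Let $n\to\infty$, and let $k$ depend on $n$.
\begin{enumerate}
\item[(i)] $R(n,k)\to0$ if and only if $k=o(\log^2n)$.
\item[(ii)] If $k/\log n\to\kappa\in[0,\infty)$, then
$R(n,k)=n^{-\xi(\kappa)+o(1)}$, where
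\[
\xi(\kappa)=1-\kappa\log4\ \text{ if }\kappa\leq1/\lambda,\qquad
\xi(\kappa)=\kappa\,\beta\big(\alpha^{-1}(1/\kappa)\big)\
\text{ if }\kappa\geq1/\lambda.
\]
\item[(iii)] If $k/\log n\to\infty$ and $k=o(\log^2n)$, then
$\log R(n,k)\sim-\log^2n/(\pi^2k)$.
\item[(iv)] If $k\geq\log^{3/2}n$, then
\[
R(n,k)\asymp\Big(1+\frac{\log^2n}{k}\Big)^{-1}
\exp\Big(-\frac{\log^2n}{\pi^2k}\Big).
\]
\end{enumerate}
\end{cor}

The scale $\log n\asymp\sqrt k$ recalls the theorem of Linial and
Nisan~\cite{LN} that about $\sqrt k$ orders of intersection are needed to
approximate an inclusion--exclusion sum over $k$ events.

\subsection{A family of linear estimators}\label{linear.st}

Let us describe the estimators that attain the bound. For $m,\ell\in\N$, set
\begin{gather*}
G_m(y)=\prod_{s=1}^m\frac{(s-1/2)^2+y^2}{s^2},\qquad
\rho_m(y)=\frac{2\pi y\sinh\pi y}{\cosh^2\pi y}\,G_m(y),\\
P^m_\ell(y)=\sum_{s=0}^\ell(-1)^s\binom\ell s\binom{m+s}{s}^{-1}G_s(y),\qquad
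[\phi]^m_\ell=\int_0^\infty\phi\,P^m_\ell\,\rho_m\,dy.
\end{gather*}
To a function $\psi$ of polynomial growth we associate the estimator
\begin{equation}\label{Npsi.eq}
\widehat N_\psi=\sum_{j\geq1}(h_0-h_j)S_j,\qquad h_j=[(1-\psi)G_k]^0_j.
\end{equation}
The choice $\psi=0$ gives the jackknife. For $t<1$ we take for $\psi$ an
explicit smooth modification of the indicator of $\{y>kt\}$, see
Equation~\eqref{psi.eq}.

The two thresholds can be understood as follows. The map $\mu\mapsto p$ has
singular value $G_k(y)^{-1/2}$ at frequency $y$, and $G_k(kt)\asymp n$. Thus the
frequencies above $kt$ are hidden by the sampling noise. The variance of the
jackknife comes from frequencies close to $k$, so it can be improved once
$kt<k$. The quantity to be estimated is carried by frequencies of order
$\sqrt k$, so it can be recovered as long as $kt\gg\sqrt k$.

\begin{rmk}
The lower bound is local. Fix $\eta\in(0,1)$ and any $p^*\in\cA_k$. Replacing $p$
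by $(1-\eta)p^*+\eta p$ in the proof of~\eqref{lower.eq} shows that it holds for
large $n$, with a constant depending only on $\eta$, when $N\leq(1+6\eta)n$ and
$p$ is known to lie within total variation distance $3\eta$ of $p^*$.
\end{rmk}

\begin{rmk}\label{robust.rmk}
If $p$ is $k$-monotone with $\mu_0>0$, Equation~\eqref{bias.eq} shows that
$\widehat N_\psi$ estimates the lower bound $N(1-\mu_0)$ with mean squared error
at most $CN^2\Psi(n,k)$. Suppose for instance that $p\in\cA_{k'}$ for an unknown
$k'\geq k$. Since
$\nabla^kQ^{k'}_\ell(0)=\prod_{s=1}^\ell(k'-k-1+s)/(k'+s)$, we have
$\mu_0\leq(k'-k)/(k'+1)$. For consistency, the degree therefore needs to be known
only up to a factor $1+o(1)$.
\end{rmk}

\begin{rmk}
Let $p_j=\int(1-x)x^j\,\nu(dx)$ be completely monotone, as in~\cite{BK}, with
$\nu([0,x])$ of order $x^a$ near $0$ for some $a>0$. Then
$\mu_0=\int(1-x)^{k+1}\nu(dx)$ is of order $k^{-a}$. A jackknife of logarithmic
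order thus has a relative bias of order $(\log n)^{-a}$. By
Remark~\ref{robust.rmk} and Corollary~\ref{regimes.cor}(iii), $\widehat N_\psi$
with $k\sim\log^2n/(50a\log\log n)$ has relative error
$O\big((\log\log n/\log^2n)^a\big)$, which is almost the square of that.
\end{rmk}

\section{Application to the jackknife and least-squares estimators}
\label{compar.st}

\subsection{The jackknife}

The first estimator of~\cite{GH} is
\[
\widehat N^k=D-\sum_{j=1}^k(-1)^j\binom kjS_j.
\]
On $\cA_k$ it is unbiased, with variance $N\sum_{j=0}^k\binom kj^2p_j$. Let
$\Phi$ be the standard normal distribution function.

\begin{theo}\label{jack.th}
{\bf Efficiency of the jackknife.}
As $k\to\infty$, uniformly in $n\geq2$,
\[
\cR(\widehat N^k;n,k)\sim\frac{2}{ekn}\binom{2k}{k},\qquad
\frac{R(n,k)}{\cR(\widehat N^k;n,k)}
=\Phi\Big(\frac{2\sqrt2}{\pi}\,\frac{\log n-\lambda k}{\sqrt k}\Big)+o(1).
\]
\end{theo}

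This gives the exact minimax constant below the transition and inside it. The
jackknife loses its efficiency at $k\approx0.44\log n$, well before it loses its
uniform consistency at $k\approx\log n/\log4\approx0.72\log n$.

\subsection{The constrained least-squares estimator}

Let $f_j=S_j/D$ and $p^+_j=p_j/(1-p_0)$ for $j\geq1$. Given $D$, $f$ is the
empirical distribution of a $D$-sample from $p^+$. Let $\widetilde p^+$ be the
$k$-monotone probability on $\{1,2,\dots\}$ closest to $f$ in the $\ell^2$-norm
$\|\cdot\|$. By \cite[Section 3 and Theorem 3]{G} it exists and satisfies
\begin{equation}\label{proj.eq}
\|\widetilde p^+-p^+\|\leq\|f-p^+\|.
\end{equation}
The second estimator of~\cite{GH} is
\[
\widetilde N^k=D\Big(1-\sum_{j=1}^k(-1)^j\binom kj\widetilde p^+_j\Big),
\]
with $\widetilde N^k=0$ if $D=0$. Unlike $\widehat N_\psi$, it does not use a
lower bound $n$ for $N$.

\begin{theo}\label{lse.th}
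{\bf Near optimality of least squares.}
There are universal constants $c,C>0$ such that, for $1\leq k\leq c\log^2N$,
\[
\sup_{p\in\cA_k}\E\Big(\frac{\widetilde N^k}{N}-1\Big)^2
\leq C\min\Big(k,\frac{\log^2N}{k}\Big)R(N,k).
\]
\end{theo}

The minimum is at most $\log N$. It follows that $\widetilde N^k$ attains the
exponents in Corollary~\ref{regimes.cor}(ii) and (iii), and is uniformly
consistent whenever some estimator is. The simulations of~\cite{GH}, where
$\widetilde N^k$ is computed for $k\leq4$, show a slight gain over
$\widehat N^k$. For larger degrees the gain is of another order. If
$k\sim\log N$, the maximal risk of $\widehat N^k$ grows roughly like
$N^{0.386}$, while that of $\widetilde N^k$ decreases roughly like $N^{-0.126}$.

\section{Conclusion}\label{conclusion.st}

There are three ranges of degrees. Below $\log N/\lambda$, the instability of
the jackknife belongs to the model, and no estimator has an asymptotically
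smaller maximal risk. Between $\log N/\lambda$ and $\log^2N$, the shape
constraint regularizes the problem, and enforcing it by least squares recovers
the optimal exponent. From the order $\log^2N$ onwards, $N$ is still
identifiable but cannot be estimated uniformly.

We have not computed the constants in Theorems~\ref{minimax.th}
and~\ref{lse.th}, and the thresholds are only indicative for moderate $N$. We do
not know whether the extra factor in Theorem~\ref{lse.th} is needed.

\section{Proofs}\label{proofs.st}

We write $G=G_k$ and $Q_\ell=Q^k_\ell$. Integrals without limits are over
$y\in(0,\infty)$. We have $\alpha(t)+\beta(t)=\pi t$, $\alpha'(t)=2\arctan(1/t)$
and $\beta'(t)=2\arctan t\leq2t$. For $0<t\leq1$ this gives
\begin{equation}\label{ab.eq}
\lambda t\leq\alpha(t)\leq\pi t,\qquad\beta'(t)\geq t,\qquad
t^2/2\leq\beta(t)\leq t^2.
\end{equation}

\subsection{Diagonalization of the mixture}

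The $P_\ell^m$ are the continuous dual Hahn polynomials with parameters
$(\frac12,m+\frac12,\frac12)$:
\[
P^m_\ell(y)={}_3F_2(-\ell,\tfrac12+\ii y,\tfrac12-\ii y;\,m+1,1;\,1).
\]
We use three classical facts, see \cite[Section 9.3]{KLS}. First, they are
orthonormal in $L^2(\rho_m)$. They form a basis, since $\rho_m$ has an
exponential tail. Second,
\begin{equation}\label{rec.eq}
(y^2+\tfrac14)P^k_\ell=a_\ell(P^k_\ell-P^k_{\ell+1})
+a_{\ell-1}(P^k_\ell-P^k_{\ell-1}),\qquad a_\ell=(\ell+1)(\ell+k+1).
\end{equation}
Third, $\cL_mP^m_\ell=\ell P^m_\ell$, where
\begin{gather*}
\cL_mF(y)=2\,\mathrm{Re}\big\{\Theta_m(y)\big(F(y-\ii)-F(y)\big)\big\},\\
\Theta_m(y)=\frac{(\frac12+\ii y)(m+\frac12+\ii y)}{4\ii y}
=\frac{m+1}{4}+\ii\,\frac{4y^2-2m-1}{16y}.
\end{gather*}

\begin{lem}\label{svd.lem}
We have $[G]^0_j=(-1)^j\binom kj$. If $\phi$ has polynomial growth, then
\begin{gather}
\sum_jQ_\ell(j)[\phi G]^0_j=[\phi]^k_\ell,\qquad
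\sum_\ell[\phi]^k_\ell\,Q_\ell(j)=[\phi]^0_j,\label{svd.eq}\\
\sum_j\frac{([\phi]^0_j)^2}{(j+1)^2}
\leq4\int\frac{\phi^2\rho_0}{y^2+1/4}.\label{hardy.eq}
\end{gather}
\end{lem}

\begin{pf}
The first claim is binomial inversion in the definition of $P^0_j$.
Vandermonde's identity gives
$\sum_jQ_\ell(j)\binom js=\binom\ell s/\binom{k+s}{s}$, hence
\begin{equation}\label{inter.eq}
\sum_jQ_\ell(j)P^0_j=P^k_\ell.
\end{equation}
Integration against $\phi G\rho_0=\phi\rho_k$ gives the first part
of~\eqref{svd.eq}. The expansion $\phi=\sum_\ell[\phi]^k_\ell P^k_\ell$ converges
in $L^2(\rho_k)$, hence in $L^2(\rho_0)$ because $G\geq G(0)>0$.
With~\eqref{inter.eq} this gives the second part.

Let $h=[\phi]^0$ and $\bar h_j=(h_0+\dots+h_j)/(j+1)$. By~\eqref{svd.eq} for
$k=1$, $\bar h=[\phi/G_1]^1$, so $\|\bar h\|^2=\int\phi^2\rho_0/G_1$.
Now~\eqref{hardy.eq} follows from
$h_j/(j+1)=\bar h_j-\frac{j}{j+1}\bar h_{j-1}$. \qed
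\end{pf}

Call $F$ \emph{admissible} if it is entire, even, real on $\R$, and of
polynomial growth in each horizontal strip. Let $|F|_y=\sup_{|z-y|\leq2}|F(z)|$.

\begin{lem}\label{diff.lem}
If $F$ is admissible, then $[\cL_mF]^m_\ell=\ell\,[F]^m_\ell$, and for $y>0$
\[
|\cL_mF(y)|\leq C(m+1)|F''|_y+C\Big(y+\frac{m+1}{1+y}\Big)|F'|_y.
\]
\end{lem}

\begin{pf}
With $(x)_m$ denoting the rising factorial, let
\[
\omega(y)=\rho_m(y)\Theta_m(y)=\frac{\pi\sinh\pi y}{2\ii\,m!^2\cosh^2\pi y}\,
(\tfrac12+\ii y)\,(\tfrac12+\ii y)_{m+1}\,(\tfrac12-\ii y)_m.
\]
The double pole at $\ii/2$ cancels. So $\omega$ is holomorphic in the strip
$0\leq\mathrm{Im}\,y\leq1$, where it decays exponentially. The formula also gives
$\omega(y+\ii)=\omega(-y)$. For admissible $P$ and $F$,
\[
\int P\,(\cL_mF)\,\rho_m=\int_\R\omega(y)P(y)\big(F(y-\ii)-F(y)\big)\,dy.
\]
Moving the contour to $\R+\ii$ and then changing $y$ into $-y$ shows that
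$\int_\R\omega(y)P(y)F(y-\ii)\,dy$ is symmetric in $P$ and $F$. Taking
$P=P^m_\ell$ proves the first claim.

By Taylor's formula, $F(y-\ii)-F(y)$ has real part at most $|F''|_y$ and
imaginary part at most $|F'|_y$ in absolute value. For $y\leq1$ the imaginary
part is at most $y|F'|_y$ in absolute value, since $F(-\ii)$ is real. The bound
follows from the expression of $\Theta_m$. \qed
\end{pf}

\subsection{Estimates of the weights}

Let $g(y)=e^{k\alpha(y/k)}/k$. This function increases, $(\log g)'\leq\pi$, and
the number $t$ in Theorem~\ref{minimax.th} is defined by $g(kt)=n$. Let
$\delta=\alpha-\beta$. For $Y\in[\sqrt k,k]$ we set
\begin{equation}\label{scales.eq}
w=k/Y,\qquad M=Y^2/k,\qquad\eps=e^{-k\beta(Y/k)},\qquad u=(y-Y)/w.
\end{equation}
For $a\in[1/2,k]$ we set
\[
\chi_a(y)=e^{-(y-a)_+^2/4},\qquad
W(a)=\frac{a\,e^{k\delta(a/k)}}{k^2(1-a/k+k^{-1/2})}.
\]
In particular
\begin{equation}\label{W.eq}
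W(k)=\frac{4^k}{\sqrt k},\qquad
W(kt)=\frac{n\,t\,e^{-k\beta(t)}}{1-t+k^{-1/2}}.
\end{equation}

\begin{lem}\label{weights.lem}
\begin{enumerate}
\item[(a)] $G\asymp g$ on $[0,\infty)$, and $G\sim g/(2\pi)$ uniformly on
$[k/2,\infty)$ as $k\to\infty$. Moreover $|G(z)|\leq CG(y)$ if $y\geq0$ and
$|z-y|\leq3$.
\item[(b)] For $Y\in[\sqrt k,k]$, the ratio $w\rho_k(y)/\eps$ is at most
$Ce^{2|u|}$ if $u\leq0$, at most $C(1+u)e^{-u}$ if $u\geq0$, and at least $c$ if
$0\leq u\leq2$.
\item[(c)] For $a\in[1/2,k]$ and $|q|\leq2$,
\[
\int_0^aG^2\rho_0\asymp W(a),\qquad
\int(1+y)^q\chi_aG^2\rho_0\leq C(1+a)^qW(a).
\]
\end{enumerate}
\end{lem}

\begin{pf}
(a) The sum $\sum_{s=1}^k\log((s-\frac12)^2+y^2)$ is the midpoint rule for
\[
\int_0^k\log(x^2+y^2)\,dx=k\alpha(y/k)+2k\log k-2k.
\]
The second derivative of the integrand is at most $2/(x^2+y^2)$ in absolute
value, and the error on $[0,1]$ is at most $\int_0^1|\log4x^2|\,dx$. So the total
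error is $O(1)$, and it is $O(1/k)$ for $y\geq k/2$. Stirling's formula gives the
first two claims. For the third, $|G(z)|\leq G(y+3)$ and $(\log g)'\leq\pi$.

We have $\rho_0(y)\leq Cye^{-\pi y}$, with a matching lower bound for
$y\geq1/4$. Therefore
\begin{equation}\label{rho.eq}
\rho_k(y)\leq C\frac yke^{-k\beta(y/k)},\qquad
G^2\rho_0(y)\leq C\frac{y}{k^2}e^{k\delta(y/k)},
\end{equation}
again with matching lower bounds for $y\geq1/4$.

(b) We have $y/k=(1+u/M)/w$. By convexity,
$k\beta(y/k)\geq k\beta(Y/k)+uw\beta'(1/w)$, and $w\beta'(1/w)\in[1,2]$. This
gives the upper bounds. If $0\leq u\leq2$, then $y\leq3Y$ and
$k\beta(y/k)-k\beta(Y/k)\leq12$.

(c) Let $\tau=a/k$ and $\zeta(x)=2(1-\tau)x+x^2/k$. Since $\delta'(1)=0$ and
$-4\leq\delta''\leq-2$ on $[0,1]$,
\[
\zeta(x)\leq k\delta(\tau)-k\delta(\tau-x/k)\leq2\zeta(x),\qquad0\leq x\leq a.
\]
The number $v=(1-\tau+k^{-1/2})^{-1}$ lies in $[1/2,4a]$, and the integrals of
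$e^{-\zeta}$ and $e^{-2\zeta}$ over $[0,a/2]$ are both $\asymp v$. Hence
$\int_{a/2}^aG^2\rho_0\asymp W(a)$. As $\zeta(a/2)\geq a/4$, we get
$\int_0^{a/2}G^2\rho_0\leq Cae^{-a/4}W(a)$. For $y\geq a$, the bound
$\delta'\leq\pi$ gives $G^2\rho_0(y)\leq C(y/a)e^{\pi(y-a)}W(a)$. These three
estimates prove (c). \qed
\end{pf}

Let $\gamma_v$ be the centered normal density with standard deviation $v$.

\begin{lem}\label{step.lem}
Let $Y\in[\sqrt k,k]$ and $y_0\in\{Y-w,Y\}$, with $y_0\geq Y/2$. There is an
admissible $F$, with $F\geq0$ on $\R$ and $F\geq1/2$ on $[y_0+w,\infty)$, that has
the following property. For $m\in\{0,k\}$ and $|\theta|\leq5$, the function
$\phi=F+\theta\cL_mF/M$ satisfies, on $(0,\infty)$,
\[
|\phi(y)|\leq Ce^{-(y_0-y)_+^2/4},\quad
|1-\phi(y)|\leq Ce^{-(y-y_0-w)_+^2/4},\quad
\int(1+u^2)^2\phi^2\rho_k\leq C\eps.
\]
\end{lem}

\begin{pf}
Fix a smooth nondecreasing $H$, equal to $0$ on $(-\infty,0]$ and to $1$ on
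$[1,\infty)$. Let $F$ be the convolution of $x\mapsto H((|x|-y_0)/w)$ with
$\gamma_1$. It is admissible and has the stated lower bounds, and the two
pointwise bounds hold for $\theta=0$.

Let $d$ be the distance from $y$ to $[y_0,y_0+w]$. Putting the derivatives on $H$
gives $|F^{(s)}|_y\leq Cw^{-s}e^{-d^2/3}$ for $s=1,2$. Moreover $k/w^2=M$,
$y/w\leq M+1+d$ and $k/w=Y\leq2(y+d)$. Lemma~\ref{diff.lem} yields
$|\cL_mF(y)|\leq CMe^{-d^2/4}$, which proves the pointwise bounds for all
$\theta$. The integral bound follows from Lemma~\ref{weights.lem}(b), since
$(y_0-y)_+\geq(-u-1)_+$. \qed
\end{pf}

\subsection{Proof of Theorem~\ref{minimax.th}: upper bound}

Let $\psi$ and $h$ be as in~\eqref{Npsi.eq}. Put $B=[\psi]^k$ and
$b=\sup_\ell|B_\ell|$. By~\eqref{svd.eq},
$\sum_jQ_\ell(j)h_j=I(\ell=0)-B_\ell$, and in particular $h_0=1-B_0$. So for
every $k$-monotone sequence $q=\sum_\ell\mu_\ell Q_\ell$,
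\begin{equation}\label{bias.eq}
\Big|\sum_{j\geq1}(h_0-h_j)q_j-\sum_{\ell\geq1}\mu_\ell\Big|
=\Big|\sum_{\ell\geq1}\mu_\ell(B_\ell-B_0)\Big|\leq2b\sum_{\ell\geq1}\mu_\ell.
\end{equation}
Since $\widehat N_\psi=\sum_{i=1}^N(h_0-h_{A_i})$, it follows that
\begin{equation}\label{bv.eq}
\cR(\widehat N_\psi;n,k)\leq4b^2+\frac1n\sup_{p\in\cA_k}\sum_jp_jh_j^2.
\end{equation}
We shall use that $p_j\leq1/(j+1)$ for every nonincreasing probability $p$.

Parseval's identity alone would bound $b^2$ with the loss of a factor $M$. The
next lemma removes this loss, except near one index $\ell_0$. Its proof uses a
discrete form of Sonin's energy method, see \cite[Section 7.31]{Sz}.

\begin{lem}\label{point.lem}
Let $Y\in[\sqrt k,k]$ and let $\ell_0>0$ solve $4\ell_0(\ell_0+k)=Y^2$, so that
$M/5\leq\ell_0\leq M/4$. If $\phi$ has polynomial growth, then for all $\ell$
\[
\min(|\ell-\ell_0|,\ell_0)\,([\phi]^k_\ell)^2\leq CK,\qquad
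K=\int(1+u^2)^2\phi^2\rho_k.
\]
\end{lem}

\begin{pf}
Let $x=[\phi]^k$, $x_{-1}=0$, $d_m=x_{m+1}-x_m$ and
$r=[(y^2+\frac14-Y^2)\phi]^k$. Since $|y^2+\frac14-Y^2|\leq2k(1+u^2)$, we have
$\|x\|^2\leq K$ and $\|r\|^2\leq4k^2K$. By~\eqref{rec.eq},
\begin{equation}\label{r.eq}
r_m=a_{m-1}d_{m-1}-a_md_m-Y^2x_m.
\end{equation}
The claim is trivial if $\ell_0-2<\ell<\ell_0$.

\emph{Case $\ell\geq\ell_0$.} Summation by parts gives
\[
\sum_{m=0}^{L-1}a_md_m^2=\sum_{m=0}^Lx_m(r_m+Y^2x_m)+a_Ld_Lx_L.
\]
As $x_L\to0$, the last term is nonpositive for infinitely many $L$. Hence
$\sum a_md_m^2\leq3k^2K$. Since $a_m\geq k(m+1)$, we get
$\sum_{m\geq-1}(m+k+1)d_m^2\leq CkK$. Now define
\[
E_m=a_md_m^2+Y^2x_mx_{m+1}
=(a_m-Y^2/4)\,d_m^2+(Y^2/4)(x_m+x_{m+1})^2.
\]
Then $E_{-1}=0$, and multiplying~\eqref{r.eq} by $d_m+d_{m-1}$ gives
\[
E_m-E_{m-1}=-r_m(x_{m+1}-x_{m-1})-(2m+k+1)d_md_{m-1}.
\]
Therefore $|E_\ell|\leq CkK$. As $a_\ell-Y^2/4\geq k(\ell-\ell_0)$ and
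$Y^2/4\geq k\ell_0$, we also have $E_\ell\geq2k\min(\ell-\ell_0,\ell_0)x_\ell^2$.

\emph{Case $\ell\leq\ell_0-2$.} Let $V_m=(Y^2-4a_m)_+$. It vanishes for $m\geq k$,
so $0\leq V_m-V_{m+1}\leq Ck$. Start from $\ell$ and move in one direction as long
as $|x_m|$ increases. We reach an index $i$ with $|x_i|\geq|x_{i\pm1}|$, and
$|x_m|\geq|x_\ell|$ for all $m$ between $\ell$ and $i$. At this index,
\eqref{r.eq} gives $|r_i|\geq V_i|x_i|$. On whichever side of $\ell$ it lies,
\[
V_\ell x_\ell^2\leq V_ix_i^2+\sum_m(V_m-V_{m+1})x_m^2\leq CkK.
\]
Finally $V_\ell\geq4k(\ell_0-\ell-1)\geq2k(\ell_0-\ell)$. \qed
\end{pf}

We can now prove the upper bound. If $t\geq1$, take $\psi=0$. Then $b=0$ and
$\sum_jh_j^2/(j+1)=\binom{2k+1}{k}/(k+1)\leq C4^kk^{-3/2}$. If $t<1$ and
$kt^2<2$, then $\Psi\geq c$ and the estimator $0$ suffices.

Otherwise let $Y=kt$, so that $M=kt^2\geq2$. Take $F$ from Lemma~\ref{step.lem}
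with $y_0=Y-w$, and set
\begin{equation}\label{psi.eq}
\psi=F-\cL_kF/\ell_0.
\end{equation}
By Lemma~\ref{diff.lem}, $B_\ell=(1-\ell/\ell_0)[F]^k_\ell$. The first factor
vanishes exactly where Lemma~\ref{point.lem} gives no information. By
Lemma~\ref{step.lem}, $K\leq C\eps$ both for $\phi=F$ and for $\phi=\psi$. We
apply Lemma~\ref{point.lem} to $F$ when $\ell\leq2\ell_0$, and to $\psi$ when
$\ell>2\ell_0$. In both cases $B_\ell^2\leq C\eps/\ell_0$. Thus
$b^2\leq C\eps/M\leq C\Psi$.

Next, $|1-\psi|\leq C\chi_Y$. By Lemma~\ref{weights.lem}(c) and~\eqref{hardy.eq},
$\|h\|^2\leq CW(Y)$ and $\sum h_j^2/(j+1)^2\leq CW(Y)/Y^2$. The Cauchy--Schwarz
inequality and~\eqref{W.eq} give
\[
\frac1n\sum_j\frac{h_j^2}{j+1}\leq\frac{CW(Y)}{nY}
=\frac{C\eps}{k(1-t+k^{-1/2})}\leq C\Psi.
\]
We conclude by~\eqref{bv.eq}. \qed

\subsection{Proof of Theorem~\ref{minimax.th}: lower bound}

\begin{lem}\label{vt.lem}
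Let $p\in\cA_k$ have all $p_j>0$, let $\sigma\in\ell^1(\N)$ be nonzero, and put
$r=\sum_{\ell\geq0}\sigma_\ell Q_\ell$. For $0<\eta\leq1$,
\[
R(n,k)\geq\frac{(1+6\eta)^{-2}\,\sigma_0^2}
{n\sum_{j\geq0}r_j^2/p_j+\pi^2\eta^{-2}\|\sigma\|_1^2}-Ce^{-c\eta^2n}.
\]
\end{lem}

\begin{pf}
We may assume that the denominator is finite. Let $\mu_\ell$ be the weights of
$p$, and put $\theta_0=\eta/\|\sigma\|_1$ and $\nu=(1+\eta)n$. For
$|\theta|\leq\theta_0$ and $\ell\geq1$, let
$\mu_\ell(\theta)=\mu_\ell+\theta_0|\sigma_\ell|+\theta\sigma_\ell\geq\mu_\ell$.
These weights have a sum $m(\theta)\in[1,1+2\eta]$.

Draw $\theta$ with density $\theta_0^{-1}\cos^2(\pi\theta/(2\theta_0))$. Given
$\theta$, let $N$ be Poisson with mean $\nu m(\theta)$, and let the abundance
distribution have weights $\mu_\ell(\theta)/m(\theta)$. Then the $S_j$, $j\geq0$,
are conditionally independent Poisson variables. Their means
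$\Lambda_j(\theta)\geq\nu p_j$ are affine in $\theta$, with slope $\nu r_j$ for
$j\geq1$ and $\nu(r_0-\sigma_0)$ for $j=0$.

The Fisher information of $(S_j)_{j\geq1}$ is at most
$J=\nu\sum_{j\geq1}r_j^2/p_j$, and that of the prior is $\pi^2/\theta_0^2$. By
the van Trees inequality~\cite{GL}, every estimator of $\theta$ has Bayes
quadratic risk at least $(J+\pi^2/\theta_0^2)^{-1}$. Since $N=D+S_0$, and $S_0$ is
independent of the data given $\theta$,
\begin{align*}
\E(\widehat N-N)^2
&=\E\Lambda_0(\theta)+\E\big(\widehat N-D-\Lambda_0(\theta)\big)^2\\
&\geq\nu p_0+\frac{\nu^2(\sigma_0-r_0)^2}{J+\pi^2/\theta_0^2}
\geq\frac{\nu^2\sigma_0^2}{\nu\sum_{j\geq0}r_j^2/p_j+\pi^2/\theta_0^2}.
\end{align*}
The last step is the Cauchy--Schwarz inequality. The bound increases with $\nu$,
so we may replace $\nu$ by $n$.

Apply this to the projection of an arbitrary estimator on $[n,(1+6\eta)n]$. The
mean of $N$ lies in $[(1+\eta)n,(1+5\eta)n]$. By the Poisson tail bounds, the
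event $N\notin[n,(1+6\eta)n]$ contributes at most $Cn^2e^{-c\eta^2n}$ to the
left-hand side. Its complement contributes at most $(1+6\eta)^2n^2$ times the
maximal risk of the estimator. \qed
\end{pf}

For $M\geq1$, consider the probability
\[
q_j=\frac{M}{(M+j)(M+j+1)}=M\int_0^1x^{M+j-1}(1-x)\,dx.
\]
It is $k$-monotone. Removing its component $Q_0$ and normalizing gives
$p^{(M)}\in\cA_k$ with $p^{(M)}_j\geq q_j$ for $j\geq1$ and
$p^{(M)}_0\geq q_1\geq q_0/3$. Hence
\begin{equation}\label{base.eq}
1/p^{(M)}_j\leq6M(1+j/M)^2,\qquad j\geq0.
\end{equation}
Let $F$ be admissible, $\sigma=[F]^k$ and $\phi_m=F+\cL_mF/M$. By the
Cauchy--Schwarz inequality and Lemma~\ref{diff.lem},
\begin{equation}\label{l1.eq}
\|\sigma\|_1^2\leq2M\sum_\ell(1+\ell/M)^2\sigma_\ell^2=2M\int\phi_k^2\rho_k.
\end{equation}
By~\eqref{svd.eq} we have $r=[F]^0$, so
$\sum r_j^2/p_j^{(M)}\leq6M\int\phi_0^2\rho_0$. Lemma~\ref{vt.lem} gives
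\begin{equation}\label{lower.eq}
R(n,k)+Ce^{-cn}\geq\frac cM\,
\frac{\big(\int F\rho_k\big)^2}{\int\phi_k^2\rho_k+n\int\phi_0^2\rho_0}.
\end{equation}
We now choose $F$ and $M$ so that the right-hand side is at least $c\Psi$.

\paragraph{Case $t\leq1/2$}
Let $Y=\max(kt,\sqrt k)$, take $M$ from~\eqref{scales.eq}, and take $F$ from
Lemma~\ref{step.lem} with $y_0=Y$. Then $\int\phi_k^2\rho_k\leq C\eps$, and
$\int F\rho_k\geq c\eps$ by Lemma~\ref{weights.lem}(b). The first bound of
Lemma~\ref{step.lem} gives $\int\phi_0^2\rho_0\leq CYe^{-\pi Y}$. As
$n\leq g(Y)=\eps e^{\pi Y}/k$, we get $n\int\phi_0^2\rho_0\leq C\eps$. So the
right-hand side of~\eqref{lower.eq} is at least $c\eps/M$. If $Y=kt$, then
$\Psi\leq2\eps/M$. If $Y=\sqrt k$, then $\eps/M\geq1/e$ and $\Psi\leq2$.

\paragraph{Case $t>1/2$}
For $a\geq1/2$ and $v\geq1$, let $U_{a,v}(z)=\int_{-a}^a\gamma_v(z-x)\,dx$. This
function is admissible. For $y\geq0$ and $|z-y|\leq3$, we have
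$|U_{a,v}(z)|\leq Ce^{-(y-a)_+^2/(4v^2)}$. Take $F=GU_{a,v}$ and $M=k$. By
Lemma~\ref{weights.lem}(a), Cauchy's estimates and Lemma~\ref{diff.lem}, for
$m\in\{0,k\}$,
\begin{equation}\label{env.eq}
\begin{gathered}
|\phi_m(y)|\leq C(1+y/k)\,G(y)\,e^{-(y-a)_+^2/(4v^2)},\\
G(y)\,e^{-(y-a)_+^2/(4v^2)}\leq Cg(a)\,e^{\pi^2v^2}.
\end{gathered}
\end{equation}
The second bound uses $(\log g)'\leq\pi$.

Choose $v=1$ and $a=k\min(t,1)$, so that $g(a)\leq n$. By~\eqref{env.eq} and
Lemma~\ref{weights.lem}(c), the denominator in~\eqref{lower.eq} is at most
\[
Cn\int(1+y/k)^2\chi_aG^2\rho_0\leq CnW(a).
\]
Since $U_{a,1}$ is positive, and at least $c$ on $[0,a]$, we have
$\int F\rho_k\geq cW(a)$. So the right-hand side of~\eqref{lower.eq} is at least
$cW(a)/(nk)$, which is $\asymp\Psi$ by~\eqref{W.eq}.

\paragraph{The remainder term}
If $t\geq1$, then $nk\geq e^{\lambda k}$ and $1/n\leq\Psi\leq1$. If $t<1$,
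then~\eqref{ab.eq} gives
\begin{equation}\label{crude.eq}
\tfrac12e^{-2kt^2}\leq\Psi\leq2e^{-kt^2/2},\qquad
\frac{\log^2(nk)}{\pi^2k}\leq kt^2\leq\frac{\log^2(nk)}{4k}.
\end{equation}
In all cases $ce^{-\log^2n}\leq\Psi\leq2$. The term $Ce^{-cn}$ can therefore be
absorbed once $n$ exceeds a universal $n_0$. For $n<n_0$, we use
$R(n,k)\geq R(n_0,k)\geq c$. \qed

\subsection{Proof of Corollary~\ref{regimes.cor}}

If $t\geq1$, then $k\leq(1+o(1))\log n/\lambda$, and $\Psi\to0$ because
$\lambda>\log4$. If $t<1$, \eqref{crude.eq} shows that $\Psi\to0$ exactly when
$\log^2n/k\to\infty$. This proves (i). In (ii) we have $\alpha(t)\to1/\kappa$, and
the factors of $\Psi$ that are polynomial in $k$ are $n^{o(1)}$.

In (iii) and (iv), $t\to0$. Put $L=\log(nk)$. From $\pi kt=L+k\beta(t)$ and
$\beta(t)=t^2+O(t^4)$, we see that $kt^2$ and $k\beta(t)$ both equal
$L^2/(\pi^2k)+O(L^3/k^2)$. In (iii), $L\sim\log n$. In (iv), $L^3/k^2$ and
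$(L^2-\log^2n)/k$ are bounded. \qed

\subsection{Proof of Theorem~\ref{jack.th}}

Let $\Gamma=\binom{2k}{k}=\int G^2\rho_0$. By passing to subsequences, we may
assume that the argument of $\Phi$ tends to some $z\in[-\infty,\infty]$. For a
real $z'$, let $a=k+z'\sqrt{k/2}$. Then
\begin{equation}\label{ga.eq}
\log g(a)=\lambda k+\frac{\pi}{2\sqrt2}\,z'\sqrt k+O(\log k).
\end{equation}
The function $\delta$ is strictly concave, with $\delta'(1)=0$ and
$\delta''(1)=-2$. Laplace's method, with Lemma~\ref{weights.lem}(a)
and~\eqref{rho.eq}, gives
\begin{equation}\label{laplace.eq}
\begin{gathered}
\int_0^aG^2\rho_0\sim\Gamma\,\Phi(z'),\qquad
\int_0^a\frac{G^2\rho_0}{y^2+1/4}\sim\frac{\Gamma\,\Phi(z')}{k^2},\\
\int(y^2+y^{-2})\,G^2\rho_0=O(k^2\Gamma).
\end{gathered}
\end{equation}
These relations also hold for $z'=a=\infty$. The last integral converges at $0$
because $\rho_0(y)=O(y^2)$. We shall also use
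\begin{equation}\label{Q.eq}
Q_\ell(j)=\frac{k}{k+\ell}\prod_{s=1}^{k-1}\Big(1-\frac{j}{\ell+s}\Big)
\leq\frac{k}{k+\ell}\,e^{-(k-1)j/(k+\ell)},\qquad j\leq\ell.
\end{equation}
For $L=\lfloor k^2/2\rfloor$, it shows that $Q_L(j)\sim(2/k)e^{-2j/k}$ uniformly
in $j\leq k$. Finally, the hypergeometric distribution $\binom kj^2/\Gamma$ has
mean $k/2$ and variance at most $k$.

\paragraph{Upper bounds}
By~\eqref{Q.eq}, every $p\in\cA_k$ satisfies $p_j\leq k/(e(k-1)j)$ for $j\geq1$.
Hence, for $k\geq2$ and all $j\geq0$,
\[
p_j\leq\frac{k}{e(k-1)}\,\frac1{j+1}+\frac{2}{(j+1)^2}.
\]
Take $\psi=I(y>a)$. By~\eqref{hardy.eq}, \eqref{laplace.eq} and the
Cauchy--Schwarz inequality,
\begin{equation}\label{var.eq}
\sup_{p\in\cA_k}\sum_jp_jh_j^2\leq(1+o(1))\,\frac{2\Gamma}{ek}\,\Phi(z').
\end{equation}
For $z'=\infty$ this bounds the risk of $\widehat N^k$, and $p=Q_L$ attains the
bound asymptotically. This proves the first claim, and the upper bound for
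$R(n,k)$ when $z=\infty$.

If $z<z'<\infty$, then~\eqref{ga.eq} gives $kn/g(a)\to0$. Thus
\[
b^2\leq\int_a^\infty\rho_k\leq\frac{\Gamma}{G(a)}=o\Big(\frac{\Gamma}{kn}\Big).
\]
We insert this and~\eqref{var.eq} in~\eqref{bv.eq}, and let $z'\downarrow z$.

\paragraph{Lower bound}
We may assume $z>-\infty$, so that $n\to\infty$. Fix $z'<z$ and $0<\eta<1$. Let
$v=k^{1/8}$, $U=U_{a,v}$, $F=GU$, $\sigma=[F]^k$ and $r=[F]^0$. As $v=o(\sqrt k)$,
\eqref{laplace.eq} shows that
\[
\sigma_0=\int UG^2\rho_0\sim\Gamma\Phi(z'),\qquad
\|r\|^2=\int U^2G^2\rho_0\sim\Gamma\Phi(z').
\]
By~\eqref{l1.eq} with $M=k$, \eqref{env.eq} and~\eqref{ga.eq},
\[
\|\sigma\|_1^2\leq Ck\,\Gamma g(a)e^{\pi^2v^2}=o(kn\Gamma).
\]
Next,
\[
\cL_0F=U\cL_0G+2\,\mathrm{Re}\big\{\Theta_0(y)\,G(y-\ii)\,(U(y-\ii)-U(y))\big\}.
\]
The last term is at most $C(y+1/y)G(y)/v$ in absolute value. By
Lemmas~\ref{svd.lem} and~\ref{diff.lem},
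\[
\sum_j(j-k/2)^2r_j^2\leq2\sum_j(j-k/2)^2\binom kj^2+O(k^2\Gamma/v^2)
=o(k^2\Gamma).
\]
Take $p=(1-\eta)Q_L+\eta p^{(k)}$. For $j\leq(1+\eta)k/2$ we have
$1/p_j\leq(1+o(1))ke^{1+\eta}/(2-2\eta)$. For larger $j$, \eqref{base.eq} gives
$1/p_j\leq C\eta^{-3}(j-k/2)^2/k$. Therefore
\[
\sum_j\frac{r_j^2}{p_j}\leq(1+o(1))\,\frac{ke^{1+\eta}}{2(1-\eta)}\,\Gamma\Phi(z').
\]
Lemma~\ref{vt.lem} yields
\[
\liminf\frac{ekn}{2\Gamma}\,R(n,k)\geq
\frac{(1-\eta)e^{-\eta}}{(1+6\eta)^2}\,\Phi(z').
\]
We let $\eta\downarrow0$ and $z'\uparrow z$. \qed

\subsection{Proof of Theorem~\ref{lse.th}}

Let $q_j=(D/N)\widetilde p^+_j$ for $j\geq1$, and define $q_0$ by
$\nabla^kq_0=0$. Then $q$ is a mixture~\eqref{mix.eq} with $\mu_0=0$ and total
mass $X=\widetilde N^k/N$. Let $\psi$ be any function of polynomial growth with
$b\leq1/4$, and put $\Delta=\sum_{j\geq1}(h_0-h_j)(q_j-p_j)$.
Applying~\eqref{bias.eq} to $q$ and to $p$ gives $|X-1|\leq2b(X+1)+|\Delta|$.
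Hence
\[
|X-1|\leq8b+2|\Delta|.
\]
Let $Z=D/N-(1-p_0)$. Then $\sum_{j\geq1}(q_j-p_j)=Z$, and
$q_j-p_j=(D/N)(\widetilde p^+_j-p^+_j)+Zp^+_j$ for $j\geq1$. By~\eqref{proj.eq},
\[
|\Delta|\leq\|h\|\big(2|Z|+(D/N)\|f-p^+\|\big).
\]
Both $Z$ and $(D/N)\|f-p^+\|$ have second moment at most $1/N$. Therefore
\begin{equation}\label{lse.eq}
\E(X-1)^2\leq C\big(b^2+\|h\|^2/N\big).
\end{equation}

Define $t$ and $\Psi$ with $n=N$. If $t\geq1$, take $\psi=0$. The
bound~\eqref{lse.eq} becomes $C\binom{2k}{k}/N\leq Ck\Psi$. In this case
$k\leq C\log N$, so $k\leq C\log^2N/k$.

If $t<1$, take $Y=kt$ and $\psi=I(y>Y)$. By~\eqref{crude.eq},
$M\geq\log^2N/(\pi^2k)$, which is as large as we wish when the constant $c$ of
the theorem is small. Lemma~\ref{weights.lem}(b) then gives
\[
b^2\leq\int_Y^\infty\rho_k\leq C\eps\leq Ce^{-M/2}\leq1/16.
\]
Lemma~\ref{weights.lem}(c) gives $\|h\|^2\leq CW(Y)$. By~\eqref{W.eq}, the
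bound~\eqref{lse.eq} is at most $C\eps/(1-t+k^{-1/2})\leq CM\Psi$. Here $M\leq k$,
and $M\leq C\log^2N/k$ by~\eqref{crude.eq}. In both cases
Theorem~\ref{minimax.th} completes the proof. \qed

\end{document}
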